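# Optimal Kernels for Computing Functions of Random Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel probabilistic programming stores a random variable as a weighted sample, whose quality is measured by the error $\varepsilon$ of its kernel mean embedding. We determine how much this error must grow when a function is applied to the sample, for the best possible choice of kernel. For analytic $L$-Lipschitz maps of $d\ge2$ bounded variables, with $L>1$, the worst-case error after the operation is

$$\varepsilon\,\exp\Big((2+o(1))\sqrt{(d-1)\,\log L\,\log(1/\varepsilon)}\Big).$$

A log-normal mixture of Gaussian kernels achieves this bound. No non-constant continuous kernel, translation-invariant or not, improves the constant $2$. Among translation-invariant kernels, log-normal spectral tails are also necessary for optimality.

As a consequence, a single kernel preserves every rate $n^{-\beta}$, up to a factor $n^{o(1)}$, through any finite program made of sampling, analytic operations, conditioning and reduced set compression. We also show that no kernel preserves rates under all infinitely differentiable maps.

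## 1 Introduction

Programs that compute with uncertain numbers need a data type for random variables. Schölkopf et al. (2015) proposed to use weighted samples and to apply functions point by point. A sample is judged by the distance between its kernel mean embedding (KME) and that of the variable it stands for, which makes it possible to compress samples between operations. The scheme is useful only if a sample that is accurate for $X$ remains accurate for $f(X)$.

Simon-Gabriel et al. (2016) proved that continuous functions preserve consistency. Building on Kanagawa et al. (2016), they also gave rates for Matérn kernels. Their bound keeps the input rate only if the output is measured with a kernel of at least twice the smoothness. With the same kernel on both sides, it turns an error $n^{-\beta}$ into $n^{-\beta/2}$ at best. They asked for better bounds and for other kernels, and whether the dependence on smoothness and dimension is real.

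A more basic question lies behind these. The output of one operation is the input of the next, so a data type should come with one notion of accuracy, fixed before the program is known. *Is there a kernel for which operations do not degrade accuracy? If not, which kernel comes closest?*

We show that no such kernel exists as soon as two variables are stored jointly. We identify the unavoidable degradation, including its leading constant, and give a kernel that attains it. The degradation is smaller than any power of the error, so convergence exponents survive.

The rest of this section defines the loss of an operation, explains informally where it comes from, and reviews related work. Section 2 states the upper and lower bounds. Section 3 applies them to programs with several variables, and Section 4 discusses limitations. Full proofs are in the appendices.

### 1.1 Background on kernel mean embeddings

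All kernels in this paper are real, continuous and positive definite. Let $k$ be a kernel on $\mathbb R^d$ with reproducing kernel Hilbert space (RKHS) $\mathcal H_k$. The KME of a compactly supported signed or complex measure $\nu$ is $\int k(x,\cdot)\,d\nu(x)$ (Smola et al., 2007). Its norm is given by

$$\|\nu\|_k^2=\iint k(x,x')\,d\nu(x)\,d\bar\nu(x').$$

We write $\|\nu\|_{TV}$ for the total mass of $|\nu|$, and $f_*\nu$ for the image of $\nu$ under $f$.

Suppose that $X\sim P$ is represented by $\hat P=\sum_{i=1}^n w_i\delta_{x_i}$. Then $f(X)$ is represented by $f_*\hat P=\sum_i w_i\delta_{f(x_i)}$. With $\nu=\hat P-P$, the errors before and after the operation are

$$\|\hat\mu_X-\mu_X\|=\|\nu\|_k,\qquad \|\hat\mu_{f(X)}-\mu_{f(X)}\|=\|f_*\nu\|_k .$$

Mixtures of Gaussian kernels are positive definite in every dimension (Schoenberg, 1938). We use the mixture whose bandwidth is log-normal. For $\sigma>0$, the *log-normal kernel* is

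$$k_\sigma(x,x')=\int_{\mathbb R}\exp\Big(-\tfrac12e^{2t}|x-x'|^2\Big)\varphi(t)\,dt,\qquad \varphi(t)=\frac{e^{-t^2/(2\sigma^2)}}{\sqrt{2\pi}\,\sigma}. \tag{1}$$

It is characteristic. Its spectral measure is the law of $e^TZ$, where $T\sim\mathcal N(0,\sigma^2)$ and $Z\sim\mathcal N(0,I)$ are independent.

### 1.2 Reduced sets and the loss of an operation

A reduced set method replaces a sample by a smaller one that is close in $\|\cdot\|_k$. Closeness is usually its only guarantee, and it may be applied many times in one computation (Zhu et al., 2019). We therefore want bounds that use nothing about the origin of the sample.

Let $K=[-1,1]^d$. We say that $f:K\to\mathbb R^d$ *admits the modulus* $\Omega$ if there is a constant $C$ such that

$$\|f_*P-f_*Q\|_k\le C\,\Omega\big(\|P-Q\|_k\big)\quad\text{for all probability measures }P,Q\text{ on }K. \tag{2}$$

We use two families of moduli. If (2) holds with $\Omega(\varepsilon)=\varepsilon^\theta$, where $0<\theta\le1$, we say that $f$ *has exponent* $\theta$. The second family lies between exponent $1$ and all smaller exponents:

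$$\Omega_A(\varepsilon)=\varepsilon\exp\Big(A\sqrt{\log_+(1/\varepsilon)}\Big),\qquad \Omega_A(0)=0 .$$

The *loss* of $f$ is

$$\Lambda_k(f)=\inf\{A\ge0:\ f\text{ admits }\Omega_A\}\in[0,\infty].$$

The *worst-case loss* $\Lambda_k^*(L)$ is the supremum of $\Lambda_k(f)$ over all $\mathbb R^d$-valued maps that are real-analytic near $K$ and $L$-Lipschitz on $K$. The constant in (2) may depend on $f$ in an arbitrary way.

### 1.3 Illustration with a linear function

The following calculation is a heuristic and is not used in the proofs. Take a radial kernel with spectral density $e^{-2\phi(\log|\omega|)}$. Suppose that the error $\nu$ is a wave of frequency $e^t$ in the first coordinate, so that $\varepsilon\approx e^{-\phi(t)}$. Apply $f(x)=(Lx_1,0,\dots,0)$.

Stretching lowers the frequency, which multiplies the error by about $e^{\phi'(t)\log L}$. Discarding $d-1$ variables concentrates the wave on a line. As in the Sobolev trace theorem, this multiplies the error by up to $e^{(d-1)t/2}$.

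For Matérn kernels $\phi$ is linear, and the second factor is a power of $1/\varepsilon$. If $\phi$ grows exponentially, the first factor is such a power. The two factors balance when $\phi$ is quadratic, which leads to (1).

### 1.4 Related work

The inequality $\|f_*\nu\|_k\le C\|\nu\|_k$ says that $g\mapsto g\circ f$ is bounded on the RKHS. This is a standard hypothesis for conditional mean embeddings (Song et al., 2009) and Koopman operators (Colbrook et al., 2026). Sobolev spaces satisfy it for regular diffeomorphisms (Köhne et al., 2024). For the Gaussian and many other analytic kernels it forces $f$ to be affine (Ikeda et al., 2019). Ishikawa (2021) gives dynamical obstructions on general spaces of smooth functions. These results concern boundedness itself, whereas we measure by how much it must fail.

Debes and Tuytelaars (2026) study the maps $x\mapsto\gamma x+b$ with $\gamma<1$ by comparing the mixing measure of a Gaussian mixture with its dilate. A comparison of that kind appears in our Appendix A.3. Vayer and Gribonval (2023) and Pegoraro (2026) study how well kernel norms control other distances. A detour through the Wasserstein distance cannot give our results, since its exponent on a ball is at most $2/d$ (Vayer and Gribonval, 2023).

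Function classes defined by Fourier weights such as $\exp(c\log^2|\omega|)$ are classical (Braun et al., 1990), and their stability under composition is known (Rainer and Schindl, 2014; Pilipović et al., 2016). These classes are unions or intersections over $c$, while we must keep $c$ fixed. To our knowledge, neither the upper bound below nor a lower bound valid for all kernels was known.

## 2 Main results

### 2.1 Finite sample guarantees

Let $\mathcal X\subset\mathbb R^d$ be compact. With $\|\cdot\|$ the operator norm and $\log0=-\infty$, put

$$A_\sigma(f)=\max\Big\{0,\ \sup_{x\in\mathcal X}\Big[\sigma\dim\ker Df(x)+\frac{\log\|Df(x)\|}{\sigma}\Big]\Big\}.$$

The kernel of $Df(x)$ has dimension $d$ only if $Df(x)=0$. So if $\|Df\|\le L$ on $\mathcal X$ and $L\ge1$, then

$$A_\sigma(f)\le(d-1)\sigma+\frac{\log L}{\sigma}. \tag{3}$$

**Theorem 1.** *Let $f$ and $h$ be real-analytic near $\mathcal X$, with values in $\mathbb R^{d'}$ and $\mathbb R$ respectively. For every $A>A_\sigma(f)$ there is a constant $C$ such that every nonzero finite signed measure $\nu$ on $\mathcal X$ satisfies*

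$$\|f_*(h\nu)\|_{k_\sigma}\le C\,\|\nu\|_{k_\sigma}\exp\Bigg(A\sqrt{\log\frac{\|\nu\|_{TV}}{\|\nu\|_{k_\sigma}}}\Bigg).$$

The factor $h$ will serve as a likelihood in Section 3. For now let $h=1$. Consider any random sample in $\mathcal X$ with $\sum_i|w_i|\le Cn^\gamma$ and $\mathbb E\|\hat\mu_X-\mu_X\|^2=O(n^{-2\beta})$, where $\gamma\ge0$ and $\beta>0$. For $\varepsilon\le1$ we have $\Omega_A(t)\le C(t+\varepsilon)e^{A\sqrt{\log(1/\varepsilon)}}$. Using this with $t=n^{-\gamma}\|\nu\|_{k_\sigma}$ and $\varepsilon=n^{-\beta-\gamma}$ gives

$$\mathbb E\|\hat\mu_{f(X)}-\mu_{f(X)}\|^2=O\Big(n^{-2\beta}e^{2A\sqrt{(\beta+\gamma)\log n}}\Big)=n^{-2\beta+o(1)} .$$

This needs no density for $X$ and no assumption on the law of the points. The weights may be negative and polynomially large. The output dimension $d'$ affects only the constant.

*Proof sketch.* We first compare two Gaussian kernels. Locally, the output error at bandwidth $1/N$ is at most $N^{\dim\ker Df/2}$ times the input error at bandwidth about $1/(N\|Df\|)$, up to a negligible remainder. We then integrate over the bandwidth. Rescaling the bandwidth shifts $\varphi$, and only scales with $\log N\le2\sigma\sqrt{\log(1/\varepsilon)}$ matter. See Appendix A. ∎

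### 2.2 Optimality

Our main result is that no other kernel does better. It assumes neither symmetry nor smoothness of the kernel.

**Theorem 2.** *Let $d\ge2$ and $L>1$. Every non-constant kernel $k$ on $\mathbb R^d$ satisfies*

$$\Lambda_k^*(L)\ \ge\ 2\sqrt{(d-1)\log L},$$

*even if the supremum is restricted to polynomial maps of degree at most two. Equality holds for $k_\sigma$ with $\sigma^2=\log L/(d-1)$.*

The lower bound is visible on ordinary samples. If $\Lambda_k(f)>A\ge0$, there is a fixed $X$ with the following property. For infinitely many $n$, some unweighted $n$-point sample has input error $O(n^{-1/2})$ and output error at least $n^{-1/2}\exp(A\sqrt{(\log n)/2})$. We prove this in Appendix B.3.

The bad map has to depend on the kernel. Indeed, a kernel can be tailored to any countable family of continuous self-maps of $K$ by summing pulled-back kernels over all their compositions (compare the program kernel in arXiv:2612.32348). Our proof shows that such tailoring cannot cope with real coefficients.

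*Proof sketch.* Equality follows from the lower bound together with (3). For the lower bound, let $a(N)$ be the largest norm of a wave of frequency at least $N$ carried by a line segment. An affine map of rank one produces such a wave from a tilted wave in $d$ dimensions. Averaging over the tilt with Plancherel's theorem shows that some tilted wave has norm at most about $N^{-(d-1)/2}a(LN)$. This is where the Hilbert space structure is used.

A loss below $A$ now gives a recursion between $a(N)$ and $a(LN)$. Quadratic maps ensure that $a(N)$ is large enough for the recursion to start. The recursion has no solution if $A<2\sqrt{(d-1)\log L}$. See Appendix B. ∎

The same recursion determines the spectral tail of an optimal kernel.

**Theorem 3.** *Let $d\ge2$ and $L>1$. Let $k$ be a non-constant translation-invariant kernel with spectral probability measure $S$, and assume $\Lambda^*_k(L)<\infty$. Then, for large $N$,*

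$$S(|\omega|\ge N)=\exp\Big(-\frac{\log^2N}{2\sigma(N)^2}\Big),\qquad\text{where}\quad\limsup_{N\to\infty}\Big[(d-1)\sigma(N)+\frac{\log L}{\sigma(N)}\Big]\le\Lambda^*_k(L)$$

*and $\sigma(N)>0$. In particular, if $k$ is optimal, then $\sigma(N)^2\to\log L/(d-1)$.*

The proof is in Appendix C. Matérn kernels have $\sigma(N)\to\infty$, while Gaussian and inverse multiquadric kernels have $\sigma(N)\to0$. All of them therefore have infinite worst-case loss. For $k_\sigma$ we have $\sigma(N)\to\sigma$, so $\Lambda^*_{k_\sigma}(L)$ equals the right-hand side of (3) for every $\sigma$.

### 2.3 Less regular functions

One may hope to replace analytic maps by differentiable ones. With the same kernel on both sides, this always costs a power of the error. In this setting, a dependence of the rate on smoothness and dimension is thus unavoidable.

**Theorem 4.** *Let $d\ge2$ and let $k$ be a non-constant kernel on $\mathbb R^d$.*

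*(i) Let $\alpha\ge1$ be an integer. If all $C^\alpha$ maps $K\to\mathbb R^d$ have exponent $\theta$, then $\theta\le 2\alpha/(2\alpha+d-1)$.*

*(ii) There are $\theta<1$ and a $C^\infty$ map $K\to\mathbb R^d$ that does not have exponent $\theta$.*

*Proof sketch.* Good exponents for affine maps force some waves to have very small norm. A small oscillating perturbation of a smooth map detects these waves. See Appendix D. ∎

## 3 Functions of Multiple Arguments

A program that uses a variable twice must keep track of joint distributions. The usual kernel on tuples is the product kernel, which Simon-Gabriel et al. (2016) use for independent arguments. For general joint distributions it cannot preserve rates, whatever its factors are.

**Proposition 5.** *Let $d\ge2$ and $k(z,z')=\prod_{i=1}^dk^{(1)}(z_i,z_i')$, where $k^{(1)}$ is a non-constant kernel on $\mathbb R$. If all polynomial maps have exponent $\theta$, then $\theta\le1/d$.*

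The proof is in Appendix E. We therefore use the radial kernel (1) on tuples of every length. Independent variables remain easy to combine.

**Lemma 6.** *For probability measures $P,R$ and signed measures $\hat P,\hat R$,*

$$\|\hat P\otimes\hat R-P\otimes R\|_{k_\sigma}\le\|\hat R\|_{TV}\|\hat P-P\|_{k_\sigma}+\|\hat R-R\|_{k_\sigma}.$$

*Proof.* Formula (1) is the same in every dimension, so $\|\nu\otimes\delta_y\|_{k_\sigma}=\|\nu\|_{k_\sigma}$. Integrating over $y$ gives $\|\nu\otimes\pi\|_{k_\sigma}\le\|\nu\|_{k_\sigma}\|\pi\|_{TV}$, and likewise with the factors exchanged. Apply this to $(\hat P-P)\otimes\hat R+P\otimes(\hat R-R)$. ∎

### 3.1 Application to probabilistic programs

A *program* is a finite sequence of the following instructions, starting with *sample*. Each acts on the exact joint law $P$ of the stored variables and on its representation $\hat P$.

- *Sample* appends an independent variable with law $R$, represented by $\hat R$. The new states are $P\otimes R$ and $\hat P\otimes\hat R$.
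- *Assign* applies an analytic map $f$, giving $f_*P$ and $f_*\hat P$. This includes copying and discarding variables.
- *Observe* multiplies both states by an analytic likelihood $h\ge0$ with $\int h\,dP>0$, and normalises them.
- *Reduce* replaces $\hat P$ by another weighted sample $\hat P'$ and leaves $P$ unchanged.

We assume that at each step both states are supported in a fixed compact set, near which the next $f$ or $h$ is analytic.

**Corollary 7.** *Fix a program and $M\ge1$, and let $A$ exceed the sum of $A_\sigma(f)$ over its assignments. Suppose that all $\hat R$ and $\hat P'$ have total variation at most $M$, and that $\|\hat R-R\|_{k_\sigma}\le\varepsilon$ and $\|\hat P'-\hat P\|_{k_\sigma}\le\varepsilon$. Then, for all sufficiently small $\varepsilon$, the final error is at most $C\,\Omega_A(\varepsilon)$. The constant does not depend on $\varepsilon$ or on the samples.*

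*Proof.* We show by induction that $\nu=\hat P-P$ has bounded total variation and satisfies $\|\nu\|_{k_\sigma}\le C\Omega_B(\varepsilon)$, starting from $B=0$.

By Lemma 6 and the triangle inequality, *sample* and *reduce* do not change $B$. For *assign*, use Theorem 1 and the inequality $\Omega_{A'}(C\Omega_B(\varepsilon))\le C\Omega_{A'+B}(\varepsilon)$, valid for $C\ge1$. This increases $B$ by any prescribed $A'>A_\sigma(f)$.

For *observe*, apply Theorem 1 to the identity map and to a constant map. Both have $A_\sigma=0$. This bounds $\|h\nu\|_{k_\sigma}$ and $|\int h\,d\nu|$ with an arbitrarily small increase of $B$. In particular, $\int h\,d\hat P$ stays away from zero for small $\varepsilon$, so normalisation only changes the constants. ∎

Thus, if every sampling and compression step is accurate to $n^{-\beta}$, the whole program is accurate to $n^{-\beta+o(1)}$. This holds for every $\beta$, every compression algorithm and every fixed $\sigma$.

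## 4 Conclusion and future work

Kernel mean embeddings cannot provide a lossless data type for jointly distributed real variables. They can provide one that preserves all convergence exponents under analytic operations. The smallest possible loss is $2\sqrt{(d-1)\log L}$, and the log-normal kernel attains it.

Our guarantees require compact supports, and we have not tracked how the prefactors grow with the dimension or the length of the program. Both matter in practice. Branching on a continuous variable is also not covered. Theorem 4 suggests that handling it will require assumptions on the distributions or on the compression method.

## A Detailed Proof of Theorem 1

### A.1 Notation and preliminaries

In all appendices, $C$ and $c$ are positive constants that may vary between occurrences. They never depend on the measure $\nu$ or on a frequency variable. For a measure $\nu$ and a function $g$ on $\mathbb R^d$ we write

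$$\hat\nu(\xi)=\int e^{i\xi\cdot x}d\nu(x),\qquad \tilde g(\eta)=(2\pi)^{-d}\int e^{-i\eta\cdot x}g(x)\,dx .$$

A *cutoff* is a compactly supported real function $\chi$ of Gevrey order two. This means that, for some $M$, we have $|\partial_v^j\chi|\le M^{j+1}(j!)^2$ for all $j\ge0$ and all unit vectors $v$. We use the following standard facts (Hörmander, 1990, §1.4; Rodino, 1993, Chapter 1).

- Every open cover of a compact set has a finite subordinate partition of unity made of cutoffs.
- The product of a cutoff with a function that is analytic, or of Gevrey order two, near its support is a cutoff.
- Every cutoff satisfies $|\tilde\chi(\eta)|\le Ce^{-c\sqrt{|\eta|}}$.

Let $\|\cdot\|_{[N]}$ be the norm given by the Gaussian kernel $\exp(-N^2|x-x'|^2/2)$. Let $p_N$ be the density of $\mathcal N(0,N^2I)$ in the relevant dimension. Then

$$\|\nu\|_{[N]}^2=\int|\hat\nu|^2p_N\le\|\nu\|_{TV}^2,\qquad\|\nu\|_{k_\sigma}^2=\int\|\nu\|^2_{[e^t]}\,\varphi(t)\,dt. \tag{4}$$

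### A.2 Comparing two Gaussian kernels

**Lemma 8.** *Let $f$ be analytic near $x_0\in\mathbb R^d$, with values in $\mathbb R^{d'}$. Let $q=\dim\ker Df(x_0)$ and $\lambda>\|Df(x_0)\|$. There is an open ball $V$ around $x_0$ with the following property. For each cutoff $\chi$ supported in $V$ there are $C,c>0$ such that*

$$\|f_*(\chi\nu)\|_{[N]}\le CN^{q/2}\|\nu\|_{[\lambda N]}+Ce^{-c\sqrt N}\|\nu\|_{TV}$$

*for all $N\ge1$ and all finite signed measures $\nu$.*

*Proof.* Fix $\|Df(x_0)\|<\lambda_1<\lambda_2<\lambda$, and let $r=d-q$ be the rank of $Df(x_0)$. Choose $V$ and $\rho_0>0$ so small that the following two conditions hold.

- The map $f$ extends holomorphically to the closed complex $\rho_0$-neighbourhood of $V$, and its derivative there has norm at most $\lambda_1$.
- Some $r$ coordinates of $f$, together with $q$ coordinates of $x$, form a diffeomorphism near $\overline V$.

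**Step 1: Frequencies grow by a factor of at most $\lambda_2$.** We claim the non-stationary phase estimate

$$\Big|\int\chi(x)e^{i\xi\cdot f(x)-i\eta\cdot x}dx\Big|\le Ce^{-c\sqrt{|\eta|}}\qquad\text{for }|\eta|\ge\lambda_2|\xi|. \tag{5}$$

We may assume that $|\eta|$ is large. Put $R=|\eta|/\lambda_2$ and $v=\eta/|\eta|$. For $x\in V$ and complex $z$ with $|z|\le\rho_0$, we have $|e^{i\xi\cdot f(x+zv)}|\le e^{\lambda_1R|z|}$. Cauchy's estimate on the circle $|z|=j/(\lambda_1R)$ gives

$$|\partial_v^je^{i\xi\cdot f}|\le j!\,(e/j)^j(\lambda_1R)^j\le e\sqrt j\,(\lambda_1R)^j\qquad\text{for }1\le j\le\rho_0\lambda_1R .$$

Also $|\partial_v^j\chi|\le M(Mn^2)^j$ for $j\le n$. By Leibniz's rule, for $1\le n\le\rho_0\lambda_1R$,

$$|\partial_v^n(\chi e^{i\xi\cdot f})|\le eM\sqrt n\,(\lambda_1R+Mn^2)^n .$$

Choose $c_1>0$ with $\lambda_1/\lambda_2+Mc_1^2<1$, and let $n=\lfloor c_1\sqrt{|\eta|}\rfloor$. Integrating by parts $n$ times in the direction $v$ bounds the integral by $C\sqrt n(\lambda_1/\lambda_2+Mc_1^2)^n$. This proves (5).

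**Step 2: A trace inequality.** Let $g\in L^2(\mathbb R^{d'})$ be continuous, with Fourier transform supported in the ball of radius $R$. We claim that

$$\|\chi\cdot(g\circ f)\|_{L^2}\le CR^{(d'-r)/2}\|g\|_{L^2}. \tag{6}$$

Write $z=(z',z'')$, where $z'$ consists of the $r$ coordinates chosen above. Fourier inversion in $z''$ and Cauchy–Schwarz give

$$|g(z',z'')|^2\le CR^{d'-r}\int|g(z',w)|^2dw .$$

These $r$ coordinates of $f$ send Lebesgue measure on $V$ to a measure with bounded density on $\mathbb R^r$. Integrating the last inequality against that measure proves (6). If $r=0$ or $r=d'$, the corresponding integration is absent.

**Step 3: Decomposing a test function.** By (4) and duality, it suffices to bound $|\int\chi\cdot(g\circ f)\,d\nu|$ for

$$g(z)=\int e^{i\xi\cdot z}a(\xi)p_N(\xi)^{1/2}d\xi,\qquad\|a\|_{L^2}\le1 .$$

For $m\ge1$, let $g_m$ be the part of this integral over the shell $(m-1)N\le|\xi|<mN$. Let $b_m$ be the integral of $|a|p_N^{1/2}$ over that shell. Then $\sum_mb_m\le1$, so $\sum_m g_m=g$ uniformly. Moreover,

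$$\|g_m\|_{L^2}\le CN^{-d'/2}e^{-(m-1)^2/4}.$$

Put $G_m=\chi\cdot(g_m\circ f)$. By (6),

$$\|G_m\|_{L^2}\le Cm^{d'/2}N^{-r/2}e^{-(m-1)^2/4}.$$

We split $\int G_m\,d\nu=\int\tilde G_m\hat\nu\,d\eta$ at $|\eta|=\lambda_2mN$. By Cauchy–Schwarz, the inner part is at most

$$C\|G_m\|_{L^2}\|\nu\|_{[\lambda N]}\sup_{|\eta|\le\lambda_2mN}p_{\lambda N}(\eta)^{-1/2}\le CN^{q/2}\|\nu\|_{[\lambda N]}\;m^{d'/2}\exp\Big(\frac{\lambda_2^2m^2}{4\lambda^2}-\frac{(m-1)^2}4\Big).$$

This is summable in $m$, because $\lambda_2<\lambda$.

On the outer part, (5) gives $|\tilde G_m(\eta)|\le Cb_me^{-c\sqrt{|\eta|}}$. That part is therefore at most $Cb_me^{-c\sqrt N}\|\nu\|_{TV}$. Summing over $m$ proves the lemma. ∎

### A.3 Proof of Theorem 1

Normalise $\|\nu\|_{TV}=1$ and put $\varepsilon=\|\nu\|_{k_\sigma}\in(0,1]$. We may assume that $\varepsilon$ is small, since $\|f_*(h\nu)\|_{k_\sigma}\le C$.

Fix $A_\sigma(f)<A'<A$. For $x_0\in\mathcal X$, let $q=\dim\ker Df(x_0)$ and define $\lambda$ by

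$$\sigma q+\sigma^{-1}\log\lambda=A' .$$

Then $\lambda>\|Df(x_0)\|$, so Lemma 8 gives a ball around $x_0$. We shrink it so that $h$ is analytic on it. Take a finite partition of unity subordinate to these balls and multiply its members by $h$. It now suffices to bound the norm of $\pi=f_*(\chi\nu)$ for a single cutoff $\chi$ to which Lemma 8 applies.

We split the integral (4) for $\|\pi\|_{k_\sigma}^2$ at

$$t_0=3\log\log(1/\varepsilon),\qquad t_1=2\sigma\sqrt{\log(1/\varepsilon)} .$$

For small $\varepsilon$ we have $1\le t_0\le t_1-1$.

*The range $t>t_1$.* This contributes at most $Ce^{-t_1^2/(2\sigma^2)}=C\varepsilon^2$.

*The range $t_0\le t\le t_1$.* Here $\exp(-ce^{t/2})\le\varepsilon$. Also, by the choice of $\lambda$,

$$e^{qt}\varphi(t)=Ce^{A't/\sigma}\varphi(t+\log\lambda).$$

Lemma 8 therefore gives

$$J:=\int_{t_0}^{t_1}\|\pi\|_{[e^t]}^2\varphi(t)\,dt\le Ce^{A't_1/\sigma}\int\|\nu\|^2_{[\lambda e^t]}\varphi(t+\log\lambda)\,dt+C\varepsilon^2\le C\,\Omega_{A'}(\varepsilon)^2 .$$

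*The range $t<t_0$.* For $s\ge t$, comparing the densities $p_N$ gives $\|\pi\|^2_{[e^t]}\le e^{d'(s-t)}\|\pi\|^2_{[e^s]}$. Average this over $s\in[t_0,t_0+1]$ and use that $e^{-d't}\varphi(t)$ is integrable. The contribution of this range is at most

$$Ce^{d't_0}\varphi(t_0+1)^{-1}J\le e^{Ct_0^2}J .$$

Since $t_0^2=o(\sqrt{\log(1/\varepsilon)})$ and $A'<A$, the three contributions add up to at most $C\,\Omega_A(\varepsilon)^2$. ∎

## B Detailed Proof of Theorem 2

### B.1 Notation and preliminaries

Put $q=d-1$ and write points as $z=(x,y)\in\mathbb R\times\mathbb R^q$. Adding $1$ to the kernel does not change (2). From now on we write $\|\nu\|=\|\nu\|_{k+1}$, so that

$$\|\nu\|^2=\|\nu\|_k^2+|\nu(\mathbb R^d)|^2 .$$

Let $\Phi$ be the feature map of $k+1$, with values in the complexified RKHS. It is continuous.

Each of our moduli satisfies $\Omega(\varepsilon)\le C\Omega(\varepsilon')$ whenever $\varepsilon\le M\varepsilon'$, with $C$ depending on $M$. Each also satisfies $\varepsilon\le C\Omega(\varepsilon)$ for bounded $\varepsilon$. We record three simple facts.

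**(P1) Complex measures.** If $f$ admits $\Omega$, then $\|f_*\nu\|\le C\Omega(\|\nu\|)$ for all complex measures $\nu$ on $K$ with $\|\nu\|_{TV}\le2$. The new constant depends on $f$ only through the constant in (2) and a bound on $|f(0)|$.

Indeed, the real and imaginary parts of $\nu$ have norm at most $\|\nu\|$, so we may assume that $\nu$ is real. Then $|\nu(K)|\le\|\nu\|$, and $\nu-\nu(K)\delta_0$ is twice a difference of two probability measures.

**(P2) Injectivity.** If every affine $1$-Lipschitz map admits some modulus, then $\Phi$ is injective on $K$.

Indeed, suppose that $\Phi(p)=\Phi(p')$ with $p\ne p'$. Applying (2) to $\delta_p$ and $\delta_{p'}$ shows that $\Phi(z)=\Phi(z')$ for all $z,z'\in\mathbb R^d$ with $|z-z'|\le|p-p'|$. This makes $k$ constant.

**(P3) Uniformity.** The maps that satisfy (2) with a given constant form a closed set under uniform convergence. Suppose that all members of a family, parametrised continuously by a Baire space, admit $\Omega$. By Baire's theorem, they do so with a common constant on some nonempty open set of parameters.

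Now fix $1<\kappa<\lambda<L$ and $r\in(1/\lambda,1)$. Choose $\delta>0$ so small that

$$\lambda\sqrt{1+\delta^2}\le L,\qquad 1/\lambda+\delta\sqrt q\le r,\qquad\lambda\delta(1+\sqrt q)\le r .$$

Let $0\le\chi\le1$ be an even cutoff on $\mathbb R$ that is supported in $[-1,1]$ and equals $1$ on $[-r,r]$. Define

$$v(\xi,y)=\int\chi(x)e^{i\xi x}\Phi(x,y)\,dx .$$

Note that $\|v(-\xi,y)\|=\|v(\xi,y)\|$. For $u\in\mathbb R^q$ with $|u|<\delta$ and for $b\in(-1,1)^q$, define

$$\ell_u(x,y)=\lambda(x+u\cdot y),\qquad f_{u,b}(x,y)=(\ell_u(x,y),b).$$

The maps $f_{u,b}$ are affine and $L$-Lipschitz.

**Lemma 9.** *Suppose that all $f_{u,b}$ admit $\Omega$. There are an open ball $E\subset(-1,1)^q$ and $c_0>0$ with the following property. Put*

$$a(N)=\sup_{|\xi|\ge N,\ y\in E}\|v(\xi,y)\|,\qquad\varepsilon_N=N^{-q/2}a(\kappa N)+e^{-c_0\sqrt N},$$

*and let $\nu_{\xi,u}$ be the measure with density $\lambda|E|^{-1}\chi(\ell_u)e^{i\xi\ell_u}\mathbf 1_E(y)$. Then for all $\xi\ge N\ge1$ there is $u$ with $|u|<\delta$ and $\|\nu_{\xi,u}\|\le C\varepsilon_N$. Moreover,*

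$$a(N)\le C\,\Omega(\varepsilon_N). \tag{7}$$

*Proof.* By (P3), the maps $f_{u,b}$ admit $\Omega$ with a common constant for $(u,b)$ in a product $U\times E$ of open balls.

The measure $\nu_{\xi,u}$ has total variation at most $2$ and is supported in $[-r,r]\times\overline E$. Its image under $f_{u,b}$ has embedding $v(\xi,b)$, for every $u$.

Multiplying its density by $\chi(x)$ changes nothing. If we do so and expand $\chi(\ell_u)=\int\tilde\chi(\tau)e^{i\tau\ell_u}d\tau$, we find that its embedding is

$$\frac\lambda{|E|}\int\tilde\chi(\tau)\,I_{\lambda(\xi+\tau)}(u)\,d\tau,\qquad\text{where}\quad I_\eta(u)=\int_Ee^{i\eta\,u\cdot y}\,v(\eta,y)\,dy .$$

Let $\xi\ge N$. If $|\tau|\le(1-\kappa/\lambda)N$, then $\eta=\lambda(\xi+\tau)\ge\kappa N$. Plancherel's theorem for Hilbert space valued functions then gives

$$\int_{\mathbb R^q}\|I_\eta(u)\|^2du=\Big(\frac{2\pi}\eta\Big)^q\int_E\|v(\eta,y)\|^2dy\le CN^{-q}a(\kappa N)^2 .$$

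For the remaining $\tau$ we use $\|I_\eta(u)\|\le C$ and the decay of $\tilde\chi$. By Minkowski's inequality, the function $u\mapsto\|\nu_{\xi,u}\|$ has $L^2(U)$ norm at most $C\varepsilon_N$, for a suitable $c_0$.

Hence $\|\nu_{\xi,u}\|\le C\varepsilon_N$ for some $u\in U$. Applying (P1) to $f_{u,b}$ gives $\|v(\xi,b)\|\le C\Omega(\varepsilon_N)$ for all $b\in E$. This proves (7). ∎

Inequality (7) is useless if $a(N)$ is smaller than the remainder $e^{-c_0\sqrt N}$. The next lemma shows that such kernels fail on nonlinear maps. Let $T_m$ be the Chebyshev polynomial of degree $m\ge2$, and put

$$F_{m,b}(x,y)=(rT_m(x/r),b).$$

**Lemma 10.** *Assume that $\Phi$ is injective on $K$, and that $b\in(-1,1)^q$ satisfies $\|v(\xi,b)\|\le Ce^{-|\xi|^{1/4}}$ for all $\xi$. Let $0<\theta\le1$, and suppose that $\|(F_{m,b})_*\nu\|\le C\|\nu\|^\theta$ for all $\nu$ on $[-r,r]\times\{b\}$ with $\|\nu\|_{TV}\le1$. Then $\theta\le m^{-1/4}$.*

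*Proof.* Let $\psi_n$ be the image of the measure $\cos(nt)\,dt/(2\pi)$ on $[0,2\pi]$ under $t\mapsto(r\cos t,b)$. Since $T_m(\cos t)=\cos mt$, we have $(F_{m,b})_*\psi_{mn}=\psi_n$.

The measure $\psi_n$ annihilates all polynomials of degree less than $n$. By Taylor's formula,

$$\Big|\int e^{-i\xi x}d\psi_n\Big|\le\min\{1,|\xi|^n/n!\}.$$

Fourier inversion gives $\Phi(x,b)=(2\pi)^{-1}\int e^{-i\xi x}v(\xi,b)\,d\xi$ for $|x|\le r$. We integrate this against $\psi_n$ and split at $|\xi|=n/6$ to obtain

$$\|\psi_n\|\le C2^{-n}+C\int_{n/6}^\infty e^{-\xi^{1/4}}d\xi\le Ce^{-cn^{1/4}}. \tag{8}$$

The function $t\mapsto\Phi(r\cos t,b)$ is even, continuous and non-constant. Hence $\|\psi_n\|>0$ for some $n\ge1$. Fix this $n$ and put $\phi_j=-\log\|\psi_{m^jn}\|$.

The hypothesis gives $\phi_{j+1}\le(\phi_j+C)/\theta$, so $\phi_j\le C(j+1)\theta^{-j}$. On the other hand, (8) gives $\phi_j\ge cm^{j/4}-C$. Letting $j\to\infty$ proves the claim. ∎

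**Lemma 11.** *Let $A\ge0$, $B>0$ and $p(\rho)=2\rho^2-A\rho+B$. Suppose that a nonnegative sequence satisfies*

$$s_{j+1}^2\le s_j^2+As_j-Bj\qquad\text{for all }j\ge1 .$$

*Then $p$ has real roots $0<\rho_-\le\rho_+$, and $\rho_-\le\liminf s_j/j\le\limsup s_j/j\le\rho_+$.*

*Proof.* Put $\rho_j=s_j/j$. Since $j^2\le(j+1)^2-2j$, the hypothesis implies

$$\rho_{j+1}^2\le\rho_j^2-\frac j{(j+1)^2}\,p(\rho_j).$$

Suppose that $p>0$ on $[0,\rho_j]$ for some $j$. Then all later terms stay in this interval, where $p$ has a positive minimum. Since $\sum_j j/(j+1)^2=\infty$, their squares eventually become negative, which is absurd. Thus $p$ has positive roots, and $\rho_j\ge\rho_-$ for all $j$.

Now fix $\rho>\rho_+$. Whenever $\rho_j\ge\rho$, the square decreases by at least $p(\rho)j/(j+1)^2$. So the sequence is below $\rho$ infinitely often, and it can increase only from below $\rho$. Each increase of the square is $O(1/j)$, because $p$ is bounded below. Hence $\limsup\rho_j\le\rho$. ∎

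### B.2 Proof of Theorem 2

Suppose that all $L$-Lipschitz polynomial maps of degree at most two admit $\Omega_A$. We must show that $A\ge2\sqrt{q\log L}$. By (P2), $\Phi$ is injective on $K$. Let $E$, $a(N)$ and $\varepsilon_N$ be given by Lemma 9.

**Step 1: The kernel is not too smooth.** Fix $b\in E$. For large $n$, the map $G(x,y)=(\lambda^{-n}rT_2(x/r),b)$ is $L$-Lipschitz on $K$. The map $F_{2,b}$ is $G$ followed by $n$ applications of $f_{0,b}$. Under these maps, all successive images of the segment $[-r,r]\times\{b\}$ stay in that segment.

Each of the $n+1$ maps admits $\Omega_A$, and so has every exponent below $1$. By (P1), the inequality required of $F_{2,b}$ in Lemma 10 holds for every $\theta<1$. Since $2^{-1/4}<1$, the decay assumption of that lemma must fail. Therefore

$$a(N_0)\ge\exp(-N_0^{1/4})\quad\text{for arbitrarily large }N_0. \tag{9}$$

**Step 2: The recursion.** The functions $\chi\,\Phi(\cdot,y)$, $y\in\overline E$, form a compact set in $L^1$. Hence $a(N)\to0$ by the Riemann–Lebesgue lemma. For large $N$, put

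$$s(N)=\sqrt{\log(1/a(N))},\qquad t=\sqrt{\log(1/\varepsilon_N)} .$$

Assume that $s(N)\le N^{1/8}$. Taking logarithms in (7) gives $t^2-At\le s(N)^2+C$. This implies first that $t\le s(N)+C$, and then that

$$t^2\le s(N)^2+As(N)+C .$$

For large $N$ it follows that $\varepsilon_N=e^{-t^2}\ge2e^{-c_0\sqrt N}$. Thus $a(\kappa N)\ge N^{q/2}\varepsilon_N/2$, and

$$s(\kappa N)^2\le s(N)^2+As(N)+C-\frac q2\log N. \tag{10}$$

For large $N$, the right-hand side is at most $(s(N)+A/2)^2\le(\kappa N)^{1/4}$. So the assumption $s(N)\le N^{1/8}$ passes from $N$ to $\kappa N$.

By (9), we can start this induction at some $N_0$ so large that $\frac q2\log N_0$ exceeds the constant in (10). The sequence $s_j=s(\kappa^jN_0)$ then satisfies the hypothesis of Lemma 11 with $B=\frac q2\log\kappa$.

**Step 3: Conclusion.** By Lemma 11, the polynomial $2\rho^2-A\rho+B$ has a real root. Hence

$$A^2\ge8B=4q\log\kappa .$$

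Since $\kappa\in(1,L)$ was arbitrary, the lower bound follows. For $\sigma^2=\log L/q$, Theorem 1 and (3) give $\Lambda^*_{k_\sigma}(L)\le2\sqrt{q\log L}$. ∎

### B.3 From measures to unweighted samples

Let $0\le A<A'<\Lambda_k(f)$. Since $f$ does not admit $\Omega_{A'}$, there are numbers $0<\epsilon_j\le2^{-j^2}$ and probability measures $P_j,Q_j$ on $K$ such that

$$\|P_j-Q_j\|\le\epsilon_j,\qquad\|f_*P_j-f_*Q_j\|\ge\Omega_{A'}(\epsilon_j).$$

Let $X$ have law $P=\sum_{j\ge1}2^{-j}P_j$. Then $R_j=P+2^{-j}(Q_j-P_j)$ is a probability measure. Put $n_j=\lceil4^j\epsilon_j^{-2}\rceil$.

Let $\hat R_j$ be the empirical measure of $n_j$ independent points from $R_j$. The expectation of $\|\hat R_j-R_j\|^2+\|f_*\hat R_j-f_*R_j\|^2$ is at most $C/n_j$. So some realisation satisfies

$$\|\hat R_j-P\|\le Cn_j^{-1/2},\qquad\|f_*\hat R_j-f_*P\|\ge n_j^{-1/2}\Big(e^{A'\sqrt{\log(1/\epsilon_j)}}-C\Big).$$

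Since $\log(1/\epsilon_j)\sim\frac12\log n_j$, this proves the claim made after Theorem 2. ∎

## C Detailed Proof of Theorem 3

Let $A>\Lambda_k^*(L)$ and use the notation of Appendix B.2. Substituting $\rho=\log\kappa/(2\sigma)$ turns the condition $p(\rho)\le0$ into

$$q\sigma+\sigma^{-1}\log\kappa\le A .$$

Let $[\sigma_-,\sigma_+]\subset(0,\infty)$ be the set of positive solutions. Lemma 11 and the monotonicity of $a$ give

$$\exp\Big(-(1+o(1))\frac{\log^2N}{2\sigma_-^2}\Big)\le a(N)^2\le\exp\Big(-(1+o(1))\frac{\log^2N}{2\sigma_+^2}\Big). \tag{11}$$

By Bochner's theorem,

$$\|v(\xi,y)\|^2=4\pi^2\int|\tilde\chi(\xi-\omega_1)|^2\,d(S+\delta_0)(\omega).$$

Put $S_i(N)=S(|\omega_i|\ge N)$. The decay of $\tilde\chi$ gives

$$a(N)^2\le CS_1(N/2)+Ce^{-c\sqrt N}.$$

Conversely, if $|\omega_1|\ge N$, then $\int_{|\xi|\ge N}|\tilde\chi(\xi-\omega_1)|^2d\xi\ge\frac12\|\tilde\chi\|_{L^2}^2$. Hence

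$$S_1(N)\le C\int_N^\infty a(\xi)^2d\xi .$$

It follows that (11) also holds with $S_1(N)$ in place of $a(N)^2$. Permuting the coordinates does not change $\Lambda_k^*(L)$, so it holds for every $S_i(N)$. Finally,

$$S_1(N)\le S(|\omega|\ge N)\le\sum_iS_i(N/\sqrt d),$$

so it holds for $S(|\omega|\ge N)$ too.

Thus $\sigma(N)$ is well defined for large $N$, and all its limit points in $[0,\infty]$ lie in $[\sigma_-,\sigma_+]$. Letting $\kappa\uparrow L$ and $A\downarrow\Lambda_k^*(L)$ proves the inequality. The last assertion follows because $q\sigma+\sigma^{-1}\log L$ has a unique minimiser. ∎

## D Detailed Proof of Theorem 4

We use Appendix B.1 with $L=2$. Consider the following two hypotheses.

(H1) All affine maps have exponent $\theta_1\in(0,1)$.

(H2) There are $\gamma>0$, an integer $\alpha\ge1$ and a continuous $g_0:K\to(-1,1)$ with the following property. The maps $(g_0+g,0)$, where $g$ is smooth and $\|g\|_{C^\alpha}\le2\gamma$, have exponent $\theta_2$ with a common constant.

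We first show that they imply

$$\alpha\ge\frac{q\,\theta_2}{2(1-\theta_1)}. \tag{12}$$

**Step 1: Waves with small norm.** By (H1) and (7),

$$a(N)^{1/\theta_1}\le CN^{-q/2}a(N)+Ce^{-c_0\sqrt N}.$$

Hence $a(N)\le CN^{-q\theta_1/(2-2\theta_1)}$. Lemma 9 then gives measures $\nu_N=\nu_{N,u}$, with $u$ depending on $N$, such that

$$\|\nu_N\|\le CN^{-q/(2-2\theta_1)} .$$

The density of $\nu_N$ is $e^{iN\ell_u}$ times an amplitude. By the choice of $\delta$, this amplitude equals $\lambda/|E|$ on $W=(-\delta,\delta)\times E$.

**Step 2: Detecting the waves.** Fix $z_0\in W$. By (P2), there is a real function $h\in\mathcal H_{k+1}$ such that $h(\cdot,0)$ is not constant on the open interval of radius $\gamma$ around $g_0(z_0)$. So there is a smooth $\varrho$, supported in $[-\gamma,\gamma]$, for which the smooth function

$$H(s)=\int h(s+t,0)\varrho(t)\,dt$$

satisfies $H'(g_0(z_0))>0$.

Choose a nonzero smooth $\zeta\ge0$, supported in $W$ and so close to $z_0$ that $H'\ge c$ near $g_0(\operatorname{supp}\zeta)$. Put

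$$g_N=g_0+c_1N^{-\alpha}\zeta\cos(N\ell_u).$$

For small $c_1>0$ we have $\|g_N-g_0\|_{C^\alpha}\le\gamma$ for all $N\ge1$. By (H2) and (P1), both $g=g_0$ and $g=g_N$ satisfy

$$\Big|\int H\circ g\,d\nu_N\Big|\le C\sup_{|t|\le\gamma}\|(g+t,0)_*\nu_N\|\le C\|\nu_N\|^{\theta_2}.$$

On the other hand, for large $N$ the mean value theorem gives

$$\operatorname{Re}\int(H\circ g_N-H\circ g_0)\,d\nu_N\ge cN^{-\alpha}\int\zeta\cos^2(N\ell_u)\,dz\ge cN^{-\alpha}.$$

Together with Step 1, this proves (12).

**Step 3: Conclusion.** For (i), it suffices to treat $\theta<1$. Apply (P3) to the maps $(g,0)$, where $g$ ranges over the open set $\{\sup_K|g|<1\}$ in $C^\alpha(K)$. This gives (H2) with $\theta_2=\theta$. Inequality (12) with $\theta_1=\theta$ is the claim.

For (ii), suppose that all smooth maps have every exponent below $1$. Applying (P3) in the Fréchet space $C^\infty(K)$ gives (H2) with $\theta_2=1/2$ and some fixed $\alpha$. Hypothesis (H1) holds for every $\theta_1<1$. Letting $\theta_1\to1$ contradicts (12). ∎

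## E Detailed Proof of Proposition 5

We again use Appendix B.1 with $L=2$. Suppose that all polynomial maps have exponent $\theta>1/d$. By (P2), $\Phi$ is injective on $K$. In particular, we can choose $b\in(-1,1)^q$ with $c_b=\prod_ik^{(1)}(b_i,b_i)>0$. Put

$$v_1(\xi)=\int\chi(x)e^{i\xi x}k^{(1)}(x,\cdot)\,dx,\qquad a_1(N)=\sup_{|\xi|\ge N}\|v_1(\xi)\| .$$

Then $a_1(N)\to0$, and $\|v(\xi,b)\|^2=c_b\|v_1(\xi)\|^2+4\pi^2|\tilde\chi(\xi)|^2$.

Let $\ell(z)=\lambda\sum_{i=1}^dz_i$. Take a cutoff $\zeta\ge0$ on $\mathbb R^q$ with integral one. If its support is close enough to the origin, then $\chi_1(z)=\lambda\chi(\ell(z))\zeta(y)$ is a cutoff supported in $[-r,r]^d$.

Let $\nu_\xi$ have density $\chi_1e^{i\xi\ell}$. Its image under the affine map $(\ell,b)$ has embedding $v(\xi,b)$, and its total mass is $2\pi\tilde\chi(\xi)$. Multiplying its density by $\prod_i\chi(z_i)$ and expanding $\chi_1$ shows that its embedding for the product kernel is

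$$\int\tilde\chi_1(\tau)\bigotimes_{i=1}^dv_1(\lambda\xi+\tau_i)\,d\tau .$$

For $\xi\ge N$, splitting at $|\tau|=(\lambda-1)N$ gives $\|\nu_\xi\|\le Ca_1(N)^d+Ce^{-c\sqrt N}$. By (P1),

$$a_1(N)\le Ca_1(N)^{d\theta}+Ce^{-c\sqrt N}.$$

Since $d\theta>1$ and $a_1(N)\to0$, the first term on the right can be absorbed for large $N$. Hence $\|v(\xi,b)\|\le Ce^{-c\sqrt{|\xi|}}$.

Lemma 10 now applies to every polynomial map $F_{m,b}$. It gives $\theta\le m^{-1/4}$ for all $m\ge2$, which is a contradiction. ∎
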